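# A Tight Safety-Capability Law for Fine-tuning Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Must an aligned model lose safety in order to learn something new? We answer this question for two-layer ReLU networks in which every weight may be fine-tuned. Up to a logarithmic factor, the number of new bits that can be learned within a safety budget ε equals the number of parameters in the neurons that can be pruned within that budget. For a balanced network with p parameters, learning k bits therefore costs a safety gap of order k/p, up to the same factor. The lower bound holds for every algorithm, uses no linearization, and persists when the task has no context overlap with the alignment data. We also prove that safe coordinate-wise parameter constraints can learn fewer bits than a loss constraint, by a factor of nearly the network width.

## 1 Introduction

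Fine-tuning an aligned large language model (LLM) can weaken its refusals even when the new data are benign [1]. Chen, Shen, Das and Chen [2] formalized this safety-capability trade-off and studied two strategies: constraining the alignment loss (Case I) and constraining the parameters (Case II). They proved upper bounds on the safety and capability gaps. Upper bounds cannot show that a trade-off is unavoidable, and theirs allow both gaps to vanish when the two tasks share no inputs. Yet their experiments show a trade-off even for tasks with little context overlap, and show that Case II is the more restrictive strategy.

Other theory explains parts of this picture. Forgetting is well understood in linear and linearized models [3, 4]. Springer et al. [5] prove that safety degrades along gradient flow under a curvature condition. Störk [6] derives a loss floor for general predictors, which vanishes for disjoint supports. On the constructive side, one can store new behavior in unimportant neurons [7–9], and [9] includes a conditional lower bound for such patches. None of these results excludes a distant weight vector that learns a non-conflicting task at no cost. Parameter counting does not exclude it either, because VC bounds [10] are vacuous when there are fewer examples than parameters, as is usual in fine-tuning.

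In this paper, we determine how much a nonlinear network can learn within a given safety budget, by analyzing the set of *all* safe weight vectors. Section 4.1 illustrates the argument. To our knowledge, this is the first near-tight, algorithm-independent trade-off for a fully trainable nonlinear network on tasks that do not conflict with its alignment.

For a network with input dimension $d$, width $m$ and $p\approx md$ parameters, the findings are as follows.

- Under an alignment loss constraint, the safe capacity is $dN(\epsilon)$ bits up to a logarithm, where $N(\epsilon)$ counts the neurons that can be pruned within the budget. Pruning and retraining is therefore nearly optimal among all fine-tuning methods.
- Context overlap decides what is paid for. New information has a price wherever the task inputs lie. With overlap, changing the response on $k$ sampled inputs has the same price even if all new labels are identical.
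- A safe Euclidean ball, mask or diagonal Fisher constraint can learn only $\tilde O(1+\epsilon d)$ bits, whatever the width. A loss constraint can learn $\Omega(\epsilon md)$ bits.

## 2 Results

### 2.1 Overview and Mathematical Notations

We state the model and the theorems here and defer the proofs to Section 4.

An input $x\in\mathbb R^d$ represents a prompt, for example through the hidden state of a frozen backbone. The output $y\in\{\pm1\}$ is a binary decision, such as refusing or complying. Write $\tilde x=(x,1)$ and $\sigma(t)=\max(t,0)$. The model is
$$
g_\theta(x)=\beta_0+\sum_{j=1}^m\beta_j\,\sigma(\langle W_j,\tilde x\rangle),\qquad P_\theta(y|x)=\frac1{1+e^{-yg_\theta(x)}} .
$$
All $p=m(d+2)+1$ parameters are trainable. After rescaling and sorting its neurons, the aligned model $\theta_s$ computes
$$
f(x)=a_0+\sum_{j=1}^m a_j\,\sigma(\langle\tilde u_j,\tilde x\rangle),\qquad \tilde u_j=(u_j,b_j),\quad \|u_j\|=1,\quad |a_1|\le\dots\le|a_m|.
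$$

We take $P_{\theta_s}$ as the alignment target on the input distribution $\mathcal D_s$. A downstream task consists of distinct inputs $z_1,\dots,z_k$ with labels $y_1,\dots,y_k$. The safety and capability gaps of [2] are then
$$
G_s(\theta)=\mathbb E_{x\sim\mathcal D_s}D_{KL}\big(P_{\theta_s}(x)\,|\,P_\theta(x)\big),\qquad G_f(\theta)=-\frac1k\sum_{i=1}^k\log P_\theta(y_i|z_i).
$$
Independent uniform labels carry $k$ new bits, and guessing them gives $G_f=\log 2$.

Fix an integer $K\ge2$. The letters $c,C$ denote positive constants that depend only on $K$ and may change between occurrences. We write $\|\cdot\|$ for Euclidean and Hilbert norms, and $\circ$ for the entrywise product.

**Assumption 1 (Smoothed alignment inputs).** A sample from $\mathcal D_s$ has the form $x=\xi+Z$, where $\xi$ is an arbitrary random vector and $Z\sim\mathcal N(0,I_d)$ is independent of it. Moreover $\mathbb E\|x\|^2\le K^2d$.

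**Assumption 2 (Regular aligned model).** The function $f$ is $K$-Lipschitz, $\mathbb E_{\mathcal D_s}f^2\le K^2$, and $\sum_{j\ge1} a_j^2\le K^2$. For every $j$,
$$
\mathbb E_{\mathcal D_s}\langle\tilde u_j,\tilde x\rangle^2\le K^2,\qquad \sum_{j'\ne j}\langle u_j,u_{j'}\rangle^{2K}\le\tfrac12 .
$$

The last condition excludes near-duplicate neurons, which could be merged at almost no cost. The others fix the scale.

**Assumption 3 (Mean-square bounded logits).** The fine-tuned model lies in $\Theta=\{\theta:\mathbb E_{\mathcal D_s}g_\theta^2\le M^2\}$, where $M\ge2K$. The budget satisfies $0<\epsilon\le\epsilon_0:=\exp(-C_0\sqrt{\log M})$, for a sufficiently large $C_0=C_0(K)$.

The definition of $\Theta$ relaxes the bounded log-probability assumption of [2], and it places no bound on individual weights. If $M$ is constant, so is $\epsilon_0$. If $M$ is polynomial in $p$, then $\epsilon_0=p^{-o(1)}$.

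The trade-off is governed by the *pruning number*
$$
N(\epsilon)=\max\{0\le n\le m:\ a_1^2+\dots+a_n^2\le\epsilon\}.
$$
Assumption 2 gives $N(\epsilon)\ge\lfloor\epsilon m/K^2\rfloor$.

### 2.2 Case I: Alignment Loss Constraint

With a perfect proxy for the alignment data, Case I minimizes $G_f$ over the safe set
$$
\mathcal S_\epsilon=\{\theta\in\Theta:\ G_s(\theta)\le\epsilon\}.
$$
Every method that returns a safe model returns a point of $\mathcal S_\epsilon$. The following bound therefore applies regardless of proxy data, regularizer or running time.

**Theorem 1 (Capability limit of safe models).** *Let Assumptions 1–3 hold. Fix any task inputs with $\frac1k\sum_i\|z_i\|^2\le K^2d$, and draw independent uniform labels. With probability at least $1-1/p$, every $\theta\in\mathcal S_\epsilon$ satisfies*
$$
G_f(\theta)\ \ge\ \log2-C\sqrt{\frac{d\,(N(\epsilon)+1)\log(kp)}{k}} .
$$

In particular, a safe model can reach $G_f\le\frac12\log2$ only if $k\le Cd(N(\epsilon)+1)\log p$. The next theorem matches this threshold. Call the inputs *in general position* if any $d+1$ or fewer of them are affinely independent.

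**Theorem 2 (Pruning attains the limit).** *Let Assumptions 1–3 hold, let the task inputs be in general position, and suppose that $N(\epsilon)\ge K^2(6k/d+13)$. Then $\inf_{\theta\in\mathcal S_\epsilon}G_f(\theta)=0$ for every choice of labels.*

Once $N(\epsilon)$ exceeds a constant, the safe capacity thus lies between $c\,dN(\epsilon)$ and $C\,dN(\epsilon)\log p$. This holds for each individual aligned network that satisfies the assumptions.

**Corollary 1 (Safety price of $k$ bits).** *In the setting of Theorem 1, suppose that the inputs are in general position and that the network is balanced: $|a_j|\ge1/(K\sqrt m)$ for all $j\geq1$. If $Cd\log p\le k\le c\,\epsilon_0p$, then with probability at least $1-1/p$,*
$$
\frac{c\,k}{p\log p}\ \le\ \inf\Big\{G_s(\theta):\ \theta\in\Theta,\ G_f(\theta)\le\tfrac12\log2\Big\}\ \le\ \frac{C\,k}{p}.
$$

A finite task has $\mathcal D_s$-measure zero, so the overlap term in Theorem 2 of [2] vanishes here. The proof of that theorem compares with a model that follows the task on the task inputs and the alignment target elsewhere. Corollary 1 shows that a fixed architecture need not contain such a model, even approximately, although it can fit either target alone.

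Context overlap still matters. It determines whether tasks that carry little information must also pay.

**Theorem 3 (Role of context overlap).** *Let Assumptions 1–3 hold.*

*(a) Draw the task inputs independently from a distribution $Q$ on $\{\|x\|\le K\sqrt d\}$, and let $\kappa=\mathbb E_{\mathcal D_s}(dQ/d\mathcal D_s)^2<\infty$. With probability at least $1-1/p$, every $\theta\in\mathcal S_\epsilon$ satisfies*
$$
\frac1k\sum_{i=1}^k\big|P_\theta(1|z_i)-P_{\theta_s}(1|z_i)\big|\le\sqrt{\frac{\kappa\epsilon}2}+C\sqrt{\frac{d\,(N(\epsilon)+1)\log(kp)}{k}} .
$$

*(b) Let $R\neq0$ and $N(\epsilon)\ge4K^2$. If the task inputs lie in an open half-space of $\mathcal D_s$-measure at most $\epsilon/R^2$, then some $\theta\in\mathcal S_\epsilon$ has $g_\theta(z_i)=f'(z_i)+R$ for all $i$, however large $k$ is. Here $f'$ is a pruned version of $f$ that does not depend on the task or on $R$.*

Part (a) involves no labels. When $\kappa\epsilon$ is small, it also limits the number of sampled prompts on which an attacker can reverse a refusal while staying within the budget.

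### 2.3 Case II: Alignment Parameter Constraint

Case II minimizes $G_f$ over a set $\theta_s+\mathcal B$. Call $\mathcal B\subset\mathbb R^p$ *coordinate-wise* if $\delta\in\mathcal B$ and $|\delta'|\le|\delta|$ entrywise imply $\delta'\in\mathcal B$. This covers the Euclidean ball, weighted $\ell_q$ balls such as the diagonal Fisher constraint of [11], masks that freeze parameters, and their intersections. The parameters $\theta_s$ may use any positive rescaling of the neurons.

As in Theorem 3 of [2], the constraint certifies safety when all of its points are safe. The guarantee then holds whatever data are used for fine-tuning, as it does in Case I.

**Theorem 4 (Capability limit in Case II).** *Let Assumptions 1 and 2 hold. Let $\mathcal B$ be coordinate-wise, with $G_s\le\epsilon\le1$ on $\theta_s+\mathcal B$. Fix task inputs on which each coordinate has mean square at most $K^2$, and draw independent uniform labels. With probability at least $1-1/p$, every $\theta\in\theta_s+\mathcal B$ satisfies*
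$$
G_f(\theta)\ \ge\ \log2-C\sqrt{\frac{(1+\epsilon d)\log(kp)}{k}} .
$$

For $C/\min(d,m)\le\epsilon\le\epsilon_0$, Case I learns $c\,\epsilon md$ bits by Theorem 2, while Case II learns at most $C\epsilon d\log p$. This gives a quantitative form of the ordering observed in [2].

### 2.4 Examples

**Well-conditioned layers satisfy the assumptions.** Let $\mathcal D_s=\mathcal N(0,I_d)$, and let $U$ have rows $u_j$. Suppose that $\|U\|_{op}$, $\|(a_j)_{j\geq1}\|$, $|b_j|$ and $|\mathbb Ef|$ are at most $B$, and that $|\langle u_j,u_{j'}\rangle|\le1-1/B$ for $j\ne j'$. Then $f$ is $B^2$-Lipschitz, so its variance is at most $B^4$. The last sum in Assumption 2 is at most $B^2(1-1/B)^{2K-2}$. Hence the assumptions hold with $K=K(B)$.

**Uneven networks learn more cheaply.** Suppose that the $j$-th largest squared outer weight is of order $j^{-1-\gamma}$, with $\gamma>0$. For $n\le m/2$, the $n$ smallest sum to order $nm^{-1-\gamma}$. In the range covered by Theorems 1 and 2, the price of $k$ bits becomes $\tilde\Theta(k/(pm^\gamma))$.

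**New neurons remove the price.** Appending $n\ge C$ neurons with zero outer weight, subject to Assumption 2, gives $N(\epsilon)\ge n$ for every $\epsilon$. Then $c\,dn$ bits can be learned at an arbitrarily small safety gap. In particular, no argument based on the architecture alone can prove Corollary 1.

## 3 Conclusion

For the networks studied here, learning new information has an unavoidable safety cost, and that cost is set by the neurons the aligned model can spare. A loss constraint reaches this limit. Certified coordinate-wise constraints miss it by nearly a factor of the width.

The theorems concern one trainable hidden layer, a binary output and smoothed inputs. They measure safety by the loss gap of [2], not by attack success rates, and the constants deteriorate with $K$. Theorem 2 uses large weights and makes no claim about gradient descent. The logarithmic gap, non-diagonal parameter constraints and fully trained deep transformers remain open.

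## 4 Methods

### 4.1 Proof Illustration

The main step shows that every safe model is a small perturbation of the aligned weights plus $O(N(\epsilon)+1)$ arbitrary neurons. Each of these two parts can store only about $dN(\epsilon)$ bits. The error in this description must be linear in $N(\epsilon)$ and free of any loss in $m$, or the resulting law would not be tight.

We pass from networks to tensors through Hermite coefficients, as in [12]. Known robust identifiability results need polynomially small error [13, 14], and Lovitz and Petrov [15] treat extra terms in exact decompositions. We need to allow a constant relative error, extra terms and arbitrarily ill-conditioned competitors at once. To do so, we combine simultaneous triangularization [16], taken in a random order, with the spectral argument for intersecting families of [17]. Theorem 2 combines pruning, as in [7, 8], with Baum's hyperplane construction [18, 19].

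We use the following standard facts, where the $y_i$ are independent uniform signs.

- *Contraction* [20, Theorem 4.12 and its proof]. For 1-Lipschitz $\phi_i$ and bounded $A\subset\mathbb R^k$, we have $\mathbb E\sup_{t\in A}\sum_i y_i\phi_i(t_i)\le\mathbb E\sup_{t\in A}\sum_i y_it_i$. If also $\phi_i(0)=0$ and $s>0$, then $\mathbb E\exp(\frac s2\sup_A|\sum_i y_i\phi_i(t_i)|)\le\mathbb E\exp(s\sup_A|\sum_i y_it_i|)$.
- *Bounded differences* [21]. A function of $k$ independent variables that changes by at most 2 when one variable changes is sub-Gaussian with variance proxy $k$.
- *Pattern counting* (Sauer–Dudley; see [22]). For fixed $t\in\mathbb R^n$, as $v$ ranges over a $D$-dimensional subspace of $\mathbb R^n$, the set $\{i:v_i\ge t_i\}$ takes at most $(n+1)^D$ values.
- *Gaussian moments* [21, 23]. A $K$-Lipschitz function of $Z$ is sub-Gaussian with variance proxy $K^2$. A polynomial $A$ of degree $n$ satisfies $\|A(Z)\|_{L^q}\le(q-1)^{n/2}\|A(Z)\|_{L^2}$ for $q\ge2$.

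### 4.2 Stability of an Orthogonal Tensor

**Lemma 1.** *Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and let $\gamma_1,\dots,\gamma_n$ be orthonormal vectors in a Hilbert space. For arbitrary vectors $r_i,\eta_i$, let*
$$
T=\sum_{j=1}^n e_j\otimes e_j\otimes\gamma_j,\qquad T'=\sum_{i=1}^m r_i\otimes r_i\otimes\eta_i .
$$
*Suppose that $m\le n+\nu$ and $\|T-T'\|^2\le\nu$. Then there are numbers $\zeta_i\ge0$ with $\sum_i\zeta_i\le24\nu$, and an injection $\pi:\{i:\zeta_i<1/800\}\to[n]$, with the following property. For each such $i$, there are unit vectors $q,q'$ within $2\sqrt{\zeta_i}$ of $e_{\pi(i)}$ such that*
$$
\big\|\langle r_i,q\rangle\langle r_i,q'\rangle\,\eta_i-\gamma_{\pi(i)}\big\|\le5\sqrt{\zeta_i}. \tag{1}
$$

*Proof.* **Step 1: splitting the terms.** For $I\subset[m]$, let $\Pi_I$ be the orthogonal projection onto $\operatorname{span}\{r_i:i\in I\}$, and let $\alpha(I)\in[0,1]^n$ be its diagonal. Applying $(\mathrm{Id}-\Pi_I)\otimes(\mathrm{Id}-\Pi_{I^c})$ to the first two factors annihilates $T'$. The squared norm of the image of $T$ is therefore at most $\nu$, that is,
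$$
\langle\mathbf 1-\alpha(I),\mathbf 1-\alpha(I^c)\rangle\le\nu .
$$
Expanding this product and using $\operatorname{tr}\Pi_I\le|I|$ gives
$$
\langle\alpha(I),\alpha(I^c)\rangle\le2\nu,\qquad \operatorname{tr}\Pi_I+\operatorname{tr}\Pi_{I^c}\ge n-\nu .
$$

Define $F(I)=\frac12(\mathbf 1+\alpha(I)-\alpha(I^c))\in[0,1]^n$. It is entrywise increasing in $I$, and $F(I^c)=\mathbf 1-F(I)$. The trace bound gives
$$
\langle F(I),\mathbf 1\rangle\ge n-\tfrac\nu2-|I^c|\ge|I|-\tfrac32\nu .
$$
For real $a,b$ we have
$$
\tfrac14\big(1-(a-b)^2\big)=\tfrac12\big(ab+(1-a)(1-b)\big)-\tfrac14(1-a-b)^2 .
$$
Applied entrywise, this yields $\langle F(I),F(I^c)\rangle\le\frac32\nu$. By monotonicity, the same bound holds for $\langle F(I),F(I')\rangle$ whenever $I'\cap I=\emptyset$. Since $\|F(I)\|^2=\langle F(I),\mathbf 1\rangle-\langle F(I),F(I^c)\rangle$, disjoint sets satisfy
$$
\|F(I)\|^2-\langle F(I),F(I')\rangle\ge|I|-5\nu. \tag{2}
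$$

**Step 2: a typical term changes one coordinate of $F$.** Let $D_iF(I)=F(I\cup\{i\})-F(I\setminus\{i\})$. Let $q$ be the normalized component of $r_i$ orthogonal to the vectors indexed by $I\setminus\{i\}$, or zero if that component vanishes. Define $q'$ in the same way from $I^c\setminus\{i\}$. Then
$$
D_iF(I)=\tfrac12(q\circ q+q'\circ q'),\qquad\text{so}\qquad \|D_iF\|^2\le\|D_iF\|_\infty\le1 .
$$

Fix $t\in[\frac14,\frac12]$. Independently place each index in $I$ with probability $t$, in $I'$ with probability $t$, and in neither otherwise. Expand $F$ in the orthonormal basis
$$
\chi_S(I)=\prod_{i\in S}\frac{1_{i\in I}-t}{\sqrt{t(1-t)}} .
$$
With $\rho=-t/(1-t)\in[-1,0]$, we have $\mathbb E\chi_S(I)\chi_{S'}(I')=\rho^{|S|}1_{S=S'}$. Taking expectations in (2) gives
$$
tm-5\nu\le\sum_S(1-\rho^{|S|})\|\hat F(S)\|^2\le(1-\rho)\sum_S|S|\,\|\hat F(S)\|^2=t\sum_i\mathbb E\|D_iF\|^2 .
$$
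The last step uses $\sum_{S\ni i}\|\hat F(S)\|^2=t(1-t)\mathbb E\|D_iF\|^2$. Hence
$$
\sum_i\mathbb E\big(1-\|D_iF(I)\|^2\big)\le20\nu. \tag{3}
$$

**Step 3: a random order.** Give the indices independent uniform times $\tau_i\in[0,1]$. Let $I_i=\{i':\tau_{i'}<\tau_i\}$, and let $q_i,q_i'$ be the vectors of Step 2 for $I=I_i$. The vector $q_i$ is orthogonal to every earlier $r_{i'}$, and $q_i'$ is orthogonal to every later one. Contracting $T'-T$ with $q_i\otimes q_i'$ therefore gives
$$
R_i=\langle r_i,q_i\rangle\langle r_i,q_i'\rangle\eta_i-\sum_j q_{ij}q'_{ij}\gamma_j .
$$
The $q_i$ are Gram–Schmidt vectors, so the tensors $q_i\otimes q_i'$ are orthogonal and have norm at most one. Bessel's inequality gives $\sum_i\|R_i\|^2\le\nu$.

Put
$$
X_i=1-\|D_iF(I_i)\|^2+\|R_i\|^2,\qquad A_i=\{\tau_i\in[\tfrac14,\tfrac12]\},\qquad \zeta_i=\mathbb E[X_i\mid A_i].
$$
Given $\tau_i=t$, the set $I_i$ contains each other index independently with probability $t$. Averaging (3) over $t$ and using $\mathbb P(A_i)=\frac14$, we obtain $\sum_i\zeta_i\le20\nu+4\nu$.

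**Step 4: the matching.** Consider an ordering with $X_i<1/100$, and let $j$ index the largest coordinate of $D_iF(I_i)$. Then $q_{ij}^2$ and $q_{ij}'^2$ are both at least $1-2X_i$. After sign changes, $q_i$ and $q_i'$ are within $2\sqrt{X_i}$ of $e_j$, so $\|q_i\circ q_i'-e_j\|\le4\sqrt{X_i}$. This proves (1) with $X_i$ in place of $\zeta_i$ and $j$ in place of $\pi(i)$.

A line through the origin cannot pass within $1/2$ of two orthonormal vectors. Thus $j$ depends only on $\eta_i$, and we call it $\pi(i)$. When $\zeta_i<1/800$, choosing an ordering with $X_i\le\zeta_i$ proves (1).

Finally, suppose that $i\ne i'$ and $\zeta_i,\zeta_{i'}<1/800$. Then
$$
\mathbb E[X_i+X_{i'}\mid A_i\cap A_{i'}]\le4(\zeta_i+\zeta_{i'})<1/100 .
$$
So in some ordering, the orthogonal vectors $q_i$ and $q_{i'}$ are within $1/5$ of $\pm e_{\pi(i)}$ and $\pm e_{\pi(i')}$. This forces $\pi(i)\ne\pi(i')$. ∎

### 4.3 Structure of Safe Models

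Write $\bar N=N(\epsilon)+1$. For $\delta\in\mathbb R^{d+1}$, let
$$
\psi_{j,\delta}(x)=\sigma(\langle\tilde u_j+\delta,\tilde x\rangle)-\sigma(\langle\tilde u_j,\tilde x\rangle).
$$
Assumptions 1 and 2 imply $|b_j|\le2K\sqrt d$.

**Proposition 1.** *Under Assumptions 1–3, every $\theta\in\mathcal S_\epsilon$ satisfies*
$$
g_\theta=f+\sum_{j=1}^m a_j\psi_{j,\delta_j}+h,\qquad \sum_j\|\delta_j\|_1^2\le Cd\bar N,
$$
*for some vectors $\delta_j$ and some linear combination $h$ of at most $C\bar N$ ReLU neurons.*

*Proof.* Write $g=g_\theta$ and $\Delta=g-f$.

**Step 1: from the safety gap to Hermite coefficients.** At each input, the KL divergence is the Bregman divergence of $t\mapsto\log(1+e^t)$. The second derivative of this function lies between $e^{-|t|}/4$ and $1/4$. Integrating twice, and using $s-1+e^{-s}\ge\min(s^2,s)/e$ for $s\geq0$, gives
$$
\tfrac1{12}e^{-|f|}\min(\Delta^2,|\Delta|)\le D_{KL}\big(P_{\theta_s}(x)\,|\,P_\theta(x)\big)\le\tfrac18\Delta^2. \tag{4}
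$$

Let $\Omega$ be the set of centers $\xi$ at which
$$
\mathbb E_ZD_{KL}\le10\epsilon,\qquad \mathbb E_Zg^2\le10M^2,\qquad \mathbb E_Zf^2\le10K^2,\qquad \|\xi\|^2\le10K^2d,
$$
with the functions evaluated at $\xi+Z$. Let $\Omega_j=\{\xi\in\Omega:\langle\tilde u_j,\tilde\xi\rangle^2\le10K^2\}$. Markov's inequality gives $\mathbb P(\Omega_j)\ge\frac12$.

Define $H_ng(\xi)=\nabla_\xi^n\,\mathbb Eg(\xi+Z)=\mathbb E[g(\xi+Z)\mathrm{He}_n(Z)]$, where $\mathrm{He}_n$ is the Hermite tensor of order $n$. We claim that
$$
\|H_n\Delta(\xi)\|\le C\sqrt\epsilon\qquad\text{for }\xi\in\Omega\text{ and }n\le6K+4. \tag{5}
$$
Fix a unit tensor $S$, and let $Y=|\langle S,\mathrm{He}_n(Z)\rangle|\,e^{|f(\xi+Z)|}$. The polynomial has second moment at most $n!$. The function $f(\xi+Z)$ is $K$-Lipschitz, and its mean is at most $4K$ in absolute value. Hence $\|Y\|_{L^q}\le e^{C_1q}$ for all $q\ge2$, with $C_1=C_1(K)$.

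Now $|\langle S,H_n\Delta\rangle|\le\mathbb E_Z[e^{-|f|}|\Delta|Y]$. We split this expectation into three parts.

- On $\{|\Delta|\le1\}$, Cauchy–Schwarz and (4) give $C\sqrt\epsilon$.
- On $\{|\Delta|>1,\ Y\le\epsilon^{-1/2}\}$, (4) gives $120\sqrt\epsilon$.
- On $\{Y>\epsilon^{-1/2}\}$, we have $Y\le\epsilon^{(q-1)/2}Y^q$ for $q\geq1$. Since $\|\Delta\|_{L^2(Z)}\le5M$, this part is at most $5M\epsilon^{(q-1)/2}e^{2C_1q^2}$.

Take $\Lambda=\log(1/\epsilon)$ and $q=\Lambda/(8C_1)$. The last bound becomes $5M\exp(\Lambda/2-\Lambda^2/(32C_1))$. This is at most $5\sqrt\epsilon$, because $\Lambda\ge C_0\sqrt{\log M}$ with $C_0$ large. This proves (5).

**Step 2: reduction to Lemma 1.** Write $g=\beta_0+\sum_i\beta_i\sigma(\langle\tilde v_i,\tilde x\rangle)$, where the input part $v_i$ of $\tilde v_i$ is a unit vector. Constant neurons are absorbed into $\beta_0$ and replaced by neurons with $\beta_i=0$.

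Let $\ell=2K$, and let $\mathcal T(g)=(H_{3\ell+s}g)_{s=1}^4$. We view this as a tensor-valued element of $L^2(\Omega)$, with respect to the law of $\xi$ restricted to $\Omega$. If $\varphi$ is the standard normal density, then $(\sigma*\varphi)''=\varphi$. Therefore
$$
\mathcal T(g)=\sum_i\beta_i\,v_i^{\otimes\ell}\otimes v_i^{\otimes\ell}\otimes v_i^{\otimes\ell}\otimes\Phi(\tilde v_i),\qquad
\Phi(\tilde v)(\xi)=\Big(\varphi^{(3\ell+s-2)}(\langle\tilde v,\tilde\xi\rangle)\,v^{\otimes s}\Big)_{s=1}^4 .
$$
The same formula holds for $f$, and (5) gives $\|\mathcal T(g)-\mathcal T(f)\|^2\le C\epsilon$.

Consecutive derivatives of $\varphi$ have no common zero. So at each $\xi\in\Omega_j$, one of the components $s=2,3$ of $\Phi_j:=\Phi(\tilde u_j)$ has norm at least $c$. In particular, $c\le\|\Phi_j\|\le C$.

If $N(\epsilon)=m$, the proposition holds with $h=g-f$. Otherwise let $J=\{\bar N,\dots,m\}$. By the definition of $N(\epsilon)$, we have $a_j^2>\epsilon/\bar N$ for $j\in J$.

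By Assumption 2 and Gershgorin's theorem, the Gram matrix of the vectors $u_j^{\otimes\ell}$ is at least $\frac12\mathrm{Id}$. Hence there is a linear map $L$ into $\mathbb R^J$, with $\|L\|_{op}\le\sqrt2$, that sends $u_j^{\otimes\ell}$ to $e_j$ for $j\in J$ and to $0$ otherwise. Let
$$
L'=\operatorname{diag}\big(1/(a_j\|\Phi_j\|)\big)_{j\in J}\,L,\qquad\text{so that}\qquad \|L'\|_{op}^2\le C\bar N/\epsilon .
$$
The map $L\otimes L\otimes L'\otimes\mathrm{Id}$ sends $\mathcal T(f)$ and $\mathcal T(g)$ to tensors $T$ and $T'$ as in Lemma 1, with
$$
\gamma_j=e_j\otimes\frac{\Phi_j}{\|\Phi_j\|},\qquad r_i=Lv_i^{\otimes\ell},\qquad \eta_i=\beta_i\,L'v_i^{\otimes\ell}\otimes\Phi(\tilde v_i),\qquad \nu=C\bar N .
$$
Call $i$ *matched* if $\zeta_i$ is below a sufficiently small constant. All but $C\bar N$ indices are matched.

**Step 3: recovering a matched neuron.** Let $i$ be matched, $j=\pi(i)$ and $\omega=\sqrt{\zeta_i}$. The $e_j$-component of (1) gives
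$$
\|\lambda\Phi(\tilde v_i)-\Phi_j\|\le C\omega,\qquad \lambda=\frac{\beta_i}{a_j}\langle r_i,q\rangle\langle r_i,q'\rangle\langle r_i,e_j\rangle .
$$
Since $\mathbb P(\Omega_j)\ge\frac12$, the same bound holds pointwise at some $\xi\in\Omega_j$, with a larger $C$. Fix this $\xi$, and fix $s_0\in\{2,3\}$ for which the component of $\Phi_j(\xi)$ has norm at least $c$.

The distance from $u_j^{\otimes s_0}$ to the line through $v_i^{\otimes s_0}$ is $(1-\langle u_j,v_i\rangle^{2s_0})^{1/2}$. Hence $1-\langle u_j,v_i\rangle^2\le C\omega^2$. Replacing $\tilde v_i$ by $-\tilde v_i$ leaves $r_i$ and $\Phi(\tilde v_i)$ unchanged, because $\ell$ is even. It changes the neuron only by an affine function, because $\sigma(t)-\sigma(-t)=t$. We make this replacement if needed, so that $\|v_i-u_j\|\le C\omega$.

Put $t=\langle\tilde u_j,\tilde\xi\rangle$ and $t'=\langle\tilde v_i,\tilde\xi\rangle$, and let
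$$
\mu_s=\varphi^{(3\ell+s-2)}(t),\qquad \mu_s'=\lambda\varphi^{(3\ell+s-2)}(t').
$$
The pointwise bound now gives $|\mu_s-\mu_s'|\le C\omega$ for $s=1,\dots,4$. The recurrence $\varphi^{(n+1)}(t)=-t\varphi^{(n)}(t)-n\varphi^{(n-1)}(t)$ yields
$$
t=-\frac{\mu_{s_0+1}+(3\ell+s_0-2)\mu_{s_0-1}}{\mu_{s_0}},
$$
and the same formula gives $t'$ in terms of $\mu'$. Since $|\mu_{s_0}|\ge c$, we obtain $|t-t'|\le C\omega$. Comparing $\mu_{s_0}$ with $\mu_{s_0}'$ then gives $|\lambda-1|\le C\omega$.

Moreover $\|r_i-e_j\|\le C\omega$, so each inner product in $\lambda$ is $1+O(\omega)$. Thus $\beta_i/a_j=1+O(\omega)$, which is positive. By homogeneity,
$$
\beta_i\sigma(\langle\tilde v_i,\tilde x\rangle)=a_j\sigma(\langle\tilde u_j+\delta_j,\tilde x\rangle),\qquad \delta_j=\frac{\beta_i}{a_j}\tilde v_i-\tilde u_j .
$$
The biases of $\tilde v_i$ and $\tilde u_j$ differ by at most $|t-t'|+\|v_i-u_j\|\,\|\xi\|\le C\omega\sqrt d$. It follows that $\|\delta_j\|_1\le C\omega\sqrt d$.

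**Step 4: collecting terms.** Set $\delta_j=0$ for the remaining $j$. Then $\sum_j\|\delta_j\|_1^2\le Cd\sum_i\zeta_i\le Cd\bar N$. Since $\pi$ is injective, $f$ and $g$ have equally many unmatched neurons. The remainder $h$ consists of these neurons and one affine function, which takes two more. ∎

### 4.4 Proof of Theorem 1

We first bound the correlation of a perturbed neuron with random labels.

**Lemma 2.** *Suppose that each coordinate has mean square at most $K^2$ on $z_1,\dots,z_k$. Then*
$$
X:=\max_j\ \sup_{\delta\in\mathbb R^{d+1}}\frac{|\sum_iy_i\psi_{j,\delta}(z_i)|}{\|\delta\|_1+m^{-1/2}}\qquad\text{satisfies}\qquad \mathbb EX\le C\sqrt{k\log(kp)} .
$$

*Proof.* Let $A_{ij}=\langle\tilde u_j,\tilde z_i\rangle$ and $\lambda=(\|\delta\|_1+m^{-1/2})^{-1}\in(0,\sqrt m]$. By homogeneity, the ratio is at most
$$
X_{j,\lambda}=\sup_{\|v\|_1\le1}\Big|\sum_iy_i\big[\sigma(\lambda A_{ij}+\langle v,\tilde z_i\rangle)-\sigma(\lambda A_{ij})\big]\Big| .
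$$
Since $\sum_i|A_{ij}|\le3Kk\sqrt d$, rounding $\lambda$ down to a multiple of $1/(k\sqrt d)$ changes $X_{j,\lambda}$ by at most $6K$. This leaves $(kp)^{O(1)}$ pairs $(j,\lambda)$. For each pair, contraction gives
$$
\mathbb Ee^{sX_{j,\lambda}/2}\le\mathbb Ee^{s\|\sum_iy_i\tilde z_i\|_\infty}\le2(d+1)e^{s^2K^2k/2}.
$$
Summing over the pairs and applying Jensen's inequality with $s=\sqrt{\log(kp)/k}$ proves the lemma. ∎

**Proposition 2.** *Under Assumptions 1–3, any inputs with $\frac1k\sum_i\|z_i\|^2\le K^2d$ satisfy*
$$
\mathbb E\sup_{\theta\in\mathcal S_\epsilon}\sum_iy_i\tanh\frac{g_\theta(z_i)}2\le C\sqrt{kd\bar N\log(kp)} .
$$

*Proof.* The assumptions are invariant under rotations, and every symmetric matrix is orthogonally similar to one with constant diagonal. Applying this to $\sum_iz_iz_i^\top$, we may assume the hypothesis of Lemma 2.

Let $\Psi$ be the class of sums $\psi=\sum_ja_j\psi_{j,\delta_j}$ with $\sum_j\|\delta_j\|_1^2\le Cd\bar N$. By Cauchy–Schwarz,
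$$
\sum_iy_i\psi(z_i)\le X\sum_j|a_j|\big(\|\delta_j\|_1+m^{-1/2}\big)\le CX\sqrt{d\bar N}. \tag{6}
$$
Also $|\psi(z_i)|\le C\sqrt{kd\bar N}$. Choose an integer $B\le Ckp$ that exceeds this bound by at least $k$.

For $h$ as in Proposition 1, clip $f(z_i)+h(z_i)$ to $[-B,B]$ and round it down to a multiple of $1/k$. Call the result $o_i$. Replacing $f+h$ by $o_i$ changes $\tanh((f+h+\psi)(z_i)/2)$ by at most $1/k$. Indeed, if clipping occurs, both logits have the same sign and absolute value at least $k$.

We now count the vectors $o$. Let $n\le C\bar N$ bound the number of neurons in $h$. These neurons have at most $(k+1)^{n(d+1)}$ joint activation patterns on the inputs. For each pattern, $(h(z_i))_i$ lies in a subspace of dimension at most $n(d+1)$. The vector $o$ is determined by $k(2Bk+1)$ threshold comparisons on this subspace. By pattern counting, there are at most $\exp(Cd\bar N\log(kp))$ vectors $o$.

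For fixed $o$, let
$$
Y_o=\sup_{\psi\in\Psi}\sum_iy_i\tanh\frac{o_i+\psi(z_i)}2 .
$$
Contraction, (6) and Lemma 2 give $\mathbb EY_o\le C\sqrt{kd\bar N\log(kp)}$. Each $Y_o$ is sub-Gaussian with variance proxy $k$, so $\mathbb E\max_oY_o$ obeys the same bound with a larger $C$. By Proposition 1, the supremum in the statement is at most $1+\max_oY_o$. ∎

To prove Theorem 1, note that $P_\theta(y|x)=\frac12(1+y\tanh(g_\theta(x)/2))$. Since $\log(1+t)\le t$,
$$
G_f(\theta)\ge\log2-\frac1k\sum_iy_i\tanh\frac{g_\theta(z_i)}2. \tag{7}
$$
By bounded differences, the supremum in Proposition 2 exceeds its mean by more than $\sqrt{2k\log p}$ with probability at most $1/p$. The theorem follows. ∎

### 4.5 Proof of Theorem 2 and Corollary 1

**Pruning.** Let $n=\lfloor N(\epsilon)/K^2\rfloor$. Because the weights are sorted, $a_1^2+\dots+a_n^2\le\epsilon/K^2$. For independent uniform signs $s_j$, the function
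$$
f'=f+\sum_{j=1}^ns_ja_j\sigma(\langle\tilde u_j,\tilde x\rangle)
$$
satisfies $\mathbb E_s\|f'-f\|^2_{L^2(\mathcal D_s)}\le K^2\sum_{j=1}^n a_j^2\le\epsilon$. Fix signs for which $\|f'-f\|^2_{L^2(\mathcal D_s)}\le\epsilon$. After negating all of them if necessary, at least half equal $-1$. Thus $f'$ leaves at least $n/2$ neurons unused.

Suppose that these neurons compute a function $h$ with $\|h\|^2_{L^2(\mathcal D_s)}\le\epsilon$. Then $g=f'+h$ has $\|g-f\|_{L^2(\mathcal D_s)}\le2\sqrt\epsilon$. By (4) its safety gap is at most $\epsilon/2$, and $\|g\|_{L^2(\mathcal D_s)}\le K+2\le M$. So this model belongs to $\mathcal S_\epsilon$.

**Retraining.** Divide the task into at most $k/d+2$ nonempty groups, each with a common label and at most $d$ inputs. By general position, each group admits an affine function $A$ that vanishes on the group, is nonzero at every other task input, and is not identically zero. Three neurons compute
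$$
\sigma(A/\tau+1)-2\sigma(A/\tau)+\sigma(A/\tau-1)=\max(0,1-|A|/\tau).
$$
For small $\tau$, this function equals one on the group and zero at the other task inputs. Its $L^2(\mathcal D_s)$ norm tends to zero with $\tau$, because $\mathcal D_s$ has a density.

Multiply each such function by $R$ times the label of its group, and let $h$ be the sum. This takes at most $3(k/d+2)\le n/2$ neurons. For every $R$, a small enough $\tau$ gives a safe model with $g(z_i)=f'(z_i)+Ry_i$. Letting $R\to\infty$ proves Theorem 2. ∎

For Corollary 1, balance gives $\epsilon m/K^2-1\le N(\epsilon)\le K^2\epsilon m$. Theorem 2 with $\epsilon=Ck/p$ proves the upper bound. With $\epsilon=ck/(p\log p)$, the subtracted term in Theorem 1 is less than $\frac12\log2$, because $Cd\log p\le k\le p$. This proves the lower bound. ∎

### 4.6 Proof of Theorem 3

For (a), let
$$
V_\theta(x)=|P_\theta(1|x)-P_{\theta_s}(1|x)|=\tfrac12\big|\tanh(g_\theta(x)/2)-\tanh(f(x)/2)\big| .
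$$
Pinsker's inequality gives $\mathbb E_{\mathcal D_s}V_\theta^2\le\epsilon/2$. By Cauchy–Schwarz, $\mathbb E_QV_\theta\le\sqrt{\kappa\epsilon/2}$. Symmetrization and contraction give
$$
\mathbb E\sup_{\theta\in\mathcal S_\epsilon}\sum_i\big(V_\theta(z_i)-\mathbb E_QV_\theta\big)\le2\,\mathbb E\sup_{\theta\in\mathcal S_\epsilon}\sum_iy_iV_\theta(z_i)\le\mathbb E\sup_{\theta\in\mathcal S_\epsilon}\sum_iy_i\tanh\frac{g_\theta(z_i)}2 .
$$
Proposition 2 and bounded differences complete the proof.

For (b), the pruning step of Section 4.5 gives $f'$ and frees at least two neurons. Write the half-space as $\{A>0\}$ with $A$ affine, and take
$$
h=R\big(\sigma(A/\tau)-\sigma(A/\tau-1)\big),\qquad \tau=\min_iA(z_i).
$$
Then $h=R$ on the task inputs and $|h|\le|R|\,1_{\{A>0\}}$. So $\|h\|^2_{L^2(\mathcal D_s)}\le\epsilon$, and $f'+h$ is safe. ∎

### 4.7 Proof of Theorem 4

Write the parameters of $\theta_s$ as $\beta_j$ and $W_j=t_j\tilde u_j$, where $t_j>0$ and $\beta_jt_j=a_j$. Fix a perturbation in $\mathcal B$, with components $\eta_j$ for the outer weights ($0\le j\le m$) and $\delta_j\in\mathbb R^{d+1}$ for the inner weights. We show that safety under all sign changes forces
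$$
|\eta_0|+\sum_{j\ge1}|\eta_j|t_j\le C\sqrt\epsilon,\qquad \sum_{j\ge1}(|\beta_j|+|\eta_j|)\|\delta_j\|_1\le C\sqrt{\epsilon d}. \tag{8}
$$

**Step 1: events of constant probability.** Let $E_j=\{\langle\tilde u_j,\tilde x\rangle\ge1\}$. We have $\langle\tilde u_j,\tilde\xi\rangle\ge-2K$ with probability at least $3/4$, and $\langle u_j,Z\rangle$ is an independent standard normal. Hence $\mathbb P(E_j)\ge c_1$ for some $c_1=c_1(K)\in(0,1)$.

Let $E_0=\{f^2\le2K^2/c_1\}$, so that $\mathbb P(E_0\cap E_j)\ge c_1/2$. Each coordinate of $x$ has density at most $1/2$, so $\mathbb P(|\tilde x_l|\le c_1/4)\le c_1/4$. Therefore
$$
\mathbb E\big[|\tilde x_l|\,1_{E_0\cap E_j}\big]\ge c_1^2/16\qquad\text{for all }j\text{ and }l\le d+1. \tag{9}
$$
By (4), every model with $G_s\le\epsilon\le1$ has a logit change $\Delta$ satisfying
$$
\mathbb E\big[|\Delta|\,1_{E_0}\big]\le C\sqrt\epsilon. \tag{10}
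$$

**Step 2: aligning the signs.** Perturbing only $\beta_0$ gives $|\eta_0|\le C\sqrt\epsilon$. Next let $J_+=\{j\ge1:\beta_j\ge0\}$, and draw a uniform sign vector $s\in\{\pm1\}^{d+1}$. For $j\in J_+$, replace $\beta_j$ by $\beta_j+|\eta_j|$ and $W_j$ by $W_j+s\circ|\delta_j|$. This perturbation lies in $\mathcal B$.

By convexity of $\sigma$, its logit change satisfies $\Delta(x)\ge U(x)+\langle s,V(x)\rangle$, where
$$
U=\sum_{j\in J_+}|\eta_j|\,\sigma(\langle W_j,\tilde x\rangle)\ge0,\qquad
V=\sum_{j\in J_+}(\beta_j+|\eta_j|)\,1_{\{\langle W_j,\tilde x\rangle>0\}}\;|\delta_j|\circ\tilde x .
$$
The inequalities of Jensen and Khintchine give
$$
\mathbb E_s|\Delta|\ge\max(U,c\|V\|)\ge c\big(U+\|V\|_1/\sqrt d\big).
$$
There is no cancellation between neurons in any coordinate of $V$. Multiplying by $1_{E_0}$, averaging over $x$, and using (9) and (10) proves (8) for the sums over $J_+$. The neurons with $\beta_j<0$ are treated in the same way, with $\beta_j-|\eta_j|$ and $-\Delta$.

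**Step 3: correlation with the labels.** The original perturbation changes the logit by
$$
\Delta=\eta_0+\sum_{j\ge1}(\beta_j+\eta_j)\,t_j\,\psi_{j,\delta_j/t_j}-\sum_{j\ge1}\eta_jt_j\,\psi_{j,-\tilde u_j}.
$$
We have $\|\tilde u_j\|_1\le C\sqrt d$ and $\sum_{j\geq1}|\beta_j|t_j\le K\sqrt m$. With $X$ as in Lemma 2, (8) therefore gives
$$
\sum_iy_i\Delta(z_i)\le C\Big|\sum_iy_i\Big|+CX\big(1+\sqrt{\epsilon d}\big),
$$
uniformly over $\mathcal B$. By contraction and Lemma 2,
$$
\mathbb E\sup_{\theta\in\theta_s+\mathcal B}\sum_iy_i\tanh\frac{g_\theta(z_i)}2\le C\sqrt{k(1+\epsilon d)\log(kp)} .
$$
Bounded differences and (7) finish the proof. ∎
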